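# A short proof of the regularization properties of total generalized variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bredies and Holler proved that total generalized variation (TGV), of any order and for symmetric tensor fields of any order, regularizes linear inverse problems on bounded Lipschitz domains in $\mathbb R^d$, for bounded operators on $L^p$ with $1\le p\le d/(d-1)$, $p<\infty$. A short, self-contained proof of their theorem is given. It covers existence, stability and, under their parameter choice and regularity assumption, convergence for vanishing noise. The central estimate comes from inserting one explicit test field into the definition of TGV. The required embeddings are obtained by integration along segments, without traces or extensions.

**Mathematical subject classification (2020):** 65J20, 47A52, 46E35, 26B30.

**Keywords:** Total generalized variation, Tikhonov regularization, symmetric tensor fields, bounded deformation, multiple regularization parameters.

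## 1 Introduction

We consider a linear equation $Ku=f$ and its regularization by

$$\min_{u\in L^p(\Omega,\mathrm{Sym}^l)}\ \frac1q\|Ku-f\|_Y^q+\mathrm{TGV}^{k,l}_\alpha(u).\tag{1.1}$$

Here $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $k\ge1$, $l\ge0$, and $p,q\in[1,\infty[$ with $p\le d/(d-1)$. The operator $K$ is bounded and linear with values in a normed space $Y$. The penalty is the total generalized variation, introduced for scalar functions in [4], with positive weights $\alpha=(\alpha_0,\dots,\alpha_{k-1})$.

The main theorem of Bredies and Holler [2] has two parts. First, (1.1) has solutions, and they are stable in the sense of weak\* subsequential convergence in the space BD of fields of bounded deformation. Second, suppose that the smallest weight $\beta$ and the ratio $\delta^q/\beta$, with $\delta$ the noise level, tend to zero, and that there is a sufficiently regular exact solution. Then a subsequence of suitably chosen solutions converges to a $\mathrm{TGV}^{k,l}_{\alpha^*}$-minimizing solution, where some of the limit weights $\alpha_i^*$ may be infinite. We prove both parts under the hypotheses of [2], as Theorems 4.2 and 4.5. We also recover the norm equivalence with BD, the coercivity estimate and the minimum representation.

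The proof in [2], which extends the second-order case [5] and is followed in the survey [3], takes its embedding theorems and Sobolev–Korn inequality from [1]. It then establishes a regularity theorem for distributions and obtains the minimum representation by Fenchel–Rockafellar duality. Norm equivalence and coercivity follow by a joint induction on $k$ containing two arguments by contradiction. The embeddings can also be derived from the theory of $\mathbb C$-elliptic operators [9], which rests on a Jones-type extension and on Van Schaftingen's inequality [17].

None of these results is needed here. A symmetric tensor field $u$ is determined by the scalar functions $u(y,\dots,y)$, and on each of them the symmetrized derivative acts as the derivative in the direction $y$. A truncated primitive in that direction gives a test field which proves the norm equivalence for every $k$ at once. Integration along segments gives the embedding, and averaging over $y$ gives its compactness. Since we only use the definition of TGV as a supremum, infinite weights just mean absent constraints. The minimum representation becomes a consequence rather than a tool. Apart from basic functional analysis, we quote only Gagliardo's product inequality, a form of Hölder's inequality.

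Several of the ideas are borrowed. Truncating a fundamental solution is the classical device behind integral representations on cones [12]; we are not aware of its earlier use for the TGV norm equivalence. The use of Gagliardo's inequality in oblique directions goes back to the vector case [14, 16]. The closest form of that argument, for compactly supported fields on $\mathbb R^d$, is due to Spector and Van Schaftingen [13, Theorem 2 and Lemma 5.1]. Our compactness proof is an elementary instance of velocity averaging [10], and averages over rays are used for the symmetric gradient in [7]. Coercivity follows by the Peetre–Tartar argument [15, Lemma 11.1], and the final passages to the limit are the standard ones [2, 5, 11].

Section 2 fixes the notation and the directions of integration. Section 3 contains the estimates, and Section 4 deduces the main theorem. Section 5 concludes.

## 2 Preliminaries

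Throughout, $\Omega,k,l,p,q,K,Y$ are as in (1.1), and $r=d/(d-1)\in\,]1,\infty]$ is the exponent conjugate to $d$.

### 2.1 Symmetric tensor fields and TGV

Let $\mathrm{Sym}^j$ be the space of symmetric $j$-linear forms on $\mathbb R^d$ with the Frobenius product. For $a\in\mathrm{Sym}^j$ and $y\in\mathbb R^d$ write

$$a[y]=a(y,\dots,y)=a\cdot y^{\otimes j}.$$

This identifies $\mathrm{Sym}^j$ with the homogeneous polynomials of degree $j$. The symmetrized derivative $\mathcal E$ is given on distributions by $\langle\mathcal Eu,v\rangle=-\langle u,\operatorname{div}v\rangle$ for symmetric test fields $v$. With $\partial_y=y\cdot\nabla$ and scalar $\psi$, we have

$$\operatorname{div}\big(\psi\,y^{\otimes(j+1)}\big)=(\partial_y\psi)\,y^{\otimes j},\qquad(\mathcal Eu)[y]=\partial_y\big(u[y]\big).\tag{2.1}$$

Function spaces are taken over $\Omega$, and the tensor order is omitted when it is clear. We write $\mathcal M=\mathcal C_0^*\supset L^1$ for the finite Radon measures, and set $\|w\|_{\mathcal M}=\infty$ for distributions outside $\mathcal M$. Let

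$$\mathrm{BD}^m=\{u\in L^1\mid\mathcal E^mu\in\mathcal M\},\qquad\mathrm{BD}=\mathrm{BD}^1,\qquad\|u\|_{\mathrm{BD}}=\|u\|_1+\|\mathcal Eu\|_{\mathcal M}.$$

*Weak\* convergence* in BD means $u^n\to u$ in $L^1$ and $\mathcal Eu^n\overset*\rightharpoonup\mathcal Eu$ in $\mathcal M$.

**Definition 2.1.** For $\alpha\in\,]0,\infty]^k$ and a $\mathrm{Sym}^l$-valued distribution $u$, let

$$\mathrm{TGV}^{k,l}_\alpha(u)=\sup\big\{\langle u,\operatorname{div}^kv\rangle\ \big|\ v\in\mathcal C_c^\infty(\Omega,\mathrm{Sym}^{k+l}),\ \|\operatorname{div}^iv\|_\infty\le\alpha_i,\ 0\le i<k\big\}.$$

We usually drop the superscripts, and write $\mathrm{TGV}_{\mathbf 1}$ if all weights are $1$.

For finite weights and locally integrable $u$ this is the definition of [2], since $\mathcal C_c^k$ test fields can be mollified. For infinite weights, [2] uses a minimum formula, which gives the same functional by Theorem 3.7 below.

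The following properties are read off from the definition, with the conventions $\infty\cdot0=0$ and $s/\infty=0$. The functional $\mathrm{TGV}_\alpha$ is an extended-valued seminorm, lower semicontinuous under distributional convergence, and it vanishes exactly when $\mathcal E^ku=0$. By scaling the test field,

$$\alpha\le c\,\alpha'\ \text{ componentwise}\quad\Longrightarrow\quad\mathrm{TGV}_\alpha\le c\,\mathrm{TGV}_{\alpha'},\tag{2.2}$$

and, if $\mathrm{TGV}_\alpha(u)<\infty$,

$$|\langle u,\operatorname{div}^kv\rangle|\le\mathrm{TGV}_\alpha(u)\,\max_{0\le i<k}\frac{\|\operatorname{div}^iv\|_\infty}{\alpha_i}\tag{2.3}$$

for every test field $v$. Finally, for measures $\mu_i$,

$$\mathcal E^ku=\sum_{i=1}^k\mathcal E^{k-i}\mu_i\quad\Longrightarrow\quad\mathrm{TGV}_\alpha(u)\le\sum_{i=1}^k\alpha_{k-i}\|\mu_i\|_{\mathcal M}.\tag{2.4}$$

In particular, $\mathrm{TGV}_\alpha(u)\le\alpha_{k-m}\|\mathcal E^mu\|_{\mathcal M}$ for $1\le m\le k$.

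### 2.2 Directions of integration

The domain $\Omega$ is a finite union of open sets $U$, called *patches*, each of which has a closed ball $B$ of positive radius such that

$$\overline U+tB\subset\Omega\qquad\text{for }0<t\le1.\tag{2.5}$$

Indeed, near a boundary point $\Omega$ has the form $\{x_d>\gamma(x')\}$ in suitable coordinates, with $\gamma$ Lipschitz of constant $L$. Let $U$ be the part of $\Omega$ in a small neighbourhood of the point, and let $B$ be a ball in the cone $\{y_d>L|y'|\}$ close to the origin. Interior points are trivial, and $\overline\Omega$ is compact.

A polynomial vanishing on $B$ is zero. Hence the tensors $y^{\otimes(l+1)}$, $y\in B$, span $\mathrm{Sym}^{l+1}$, and we can fix a finite set $\Xi\subset B$ such that

$$\{y^{\otimes(l+1)}\mid y\in\Xi\}\ \text{ is a basis of }\mathrm{Sym}^{l+1}.\tag{2.6}$$

Unless stated otherwise, constants $C$ depend only on $k$, $l$, $\Omega$ and these choices.

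**Lemma 2.2** (Gagliardo [8]; see [6, Lemma 9.4]). *Let $d\ge2$, let $\Gamma$ be a basis of $\mathbb R^d$ and let $0\le h\in L^1(\mathbb R^d)$. Then*

$$\int_{\mathbb R^d}\prod_{y\in\Gamma}\Big(\int_{\mathbb R}h(x+ty)\,dt\Big)^{1/(d-1)}dx\le|\det\Gamma|^{-1/(d-1)}\,\|h\|_1^{r}.$$

The references treat the standard basis. The general case follows by a linear change of variables.

## 3 Functional-analytic properties of TGV

### 3.1 An explicit test field

We begin with the estimate that reduces TGV of any order to first order.

**Proposition 3.1.** *For every $u\in\mathcal M(\Omega,\mathrm{Sym}^l)$,*

$$\|\mathcal Eu\|_{\mathcal M}\le C\big(\|u\|_{\mathcal M}+\mathrm{TGV}_{\mathbf 1}(u)\big).$$

*Proof.* We may assume that $k\ge2$ and $\mathrm{TGV}_{\mathbf 1}(u)<\infty$. Fix a patch $U$, a direction $y\in\Xi$ and a scalar $\varphi\in\mathcal C_c^\infty(U)$, extended by zero. For $g\in\mathcal C^\infty([0,1])$ vanishing near $1$, put

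$$T_g(x)=\int_0^1g(t)\,\varphi(x-ty)\,dt.$$

Then $T_g\in\mathcal C_c^\infty(\Omega)$ by (2.5), and $\|T_g\|_\infty\le\|g\|_\infty\|\varphi\|_\infty$. Integration by parts in $t$ gives

$$\partial_yT_g=g(0)\varphi+T_{g'}.$$

Fix such a $g$ with $g(t)=t^{k-2}/(k-2)!$ near $0$, and let $\psi=T_g$. Then

$$\partial_y^i\psi=T_{g^{(i)}}\quad(i\le k-2),\qquad\partial_y^{k-1}\psi=\varphi+T_{g^{(k-1)}},\qquad\partial_y^k\psi=\partial_y\varphi+T_{g^{(k)}}.$$

By (2.1), the test field $v=\psi\,y^{\otimes(k+l)}$ satisfies $\|\operatorname{div}^iv\|_\infty\le C\|\varphi\|_\infty$ for all $i<k$. With (2.3), we obtain

$$|\langle u[y],\partial_y\varphi\rangle|=\big|\langle u,\operatorname{div}^kv\rangle-\langle u[y],T_{g^{(k)}}\rangle\big|\le C\big(\mathrm{TGV}_{\mathbf 1}(u)+\|u\|_{\mathcal M}\big)\|\varphi\|_\infty.$$

So $(\mathcal Eu)[y]$ is a measure on $U$ obeying the asserted bound. By (2.6), the same holds for $\mathcal Eu$. Summing over the patches finishes the proof. $\square$

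### 3.2 Embedding and compactness

In the next two proofs we fix a patch $U$ and use ordinary mollification. If $A\subset U$ is compact, then $A'=A+[0,1]B$ is a compact subset of $\Omega$. For $w\in\mathcal M$ and small $\varepsilon$, the mollification $w_\varepsilon$ is smooth near $A'$, and the $L^1(A')$-norms of $w_\varepsilon$ and $\mathcal Ew_\varepsilon$ are at most $\|w\|_{\mathcal M}$ and $\|\mathcal Ew\|_{\mathcal M}$, respectively. By (2.1),

$$\frac d{dt}\,w_\varepsilon(x+ty)[y]=\mathcal Ew_\varepsilon(x+ty)[y]\qquad(x\in A,\ y\in B,\ 0\le t\le1).\tag{3.1}$$

**Proposition 3.2.** *If $u\in\mathcal M(\Omega,\mathrm{Sym}^l)$ and $\mathcal Eu\in\mathcal M$, then $u\in L^r$ and*

$$\|u\|_r\le C\big(\|u\|_{\mathcal M}+\|\mathcal Eu\|_{\mathcal M}\big).$$

*Proof.* Let $\Gamma$ run through the bases of $\mathbb R^d$ contained in $\Xi$. We first claim that

$$|a|^d\le C\sum_\Gamma\prod_{y\in\Gamma}|a[y]|\qquad\text{for all }a\in\mathrm{Sym}^l.\tag{3.2}$$

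By continuity and homogeneity, it suffices to show that the sum vanishes only for $a=0$. If it vanishes, the vectors $y\in\Xi$ with $a[y]\ne0$ do not span $\mathbb R^d$, so a linear form $\lambda\ne0$ annihilates them. The homogeneous polynomial $\lambda(y)\,a[y]$ of degree $l+1$ then vanishes on $\Xi$, hence identically by (2.6). Thus $a=0$.

Now let $M=\|u\|_{\mathcal M}+\|\mathcal Eu\|_{\mathcal M}$, and let $h=|u_\varepsilon|+|\mathcal Eu_\varepsilon|$ on $A'$ and $h=0$ elsewhere. Then $\|h\|_1\le M$. For $x\in A$ and $y\in\Xi$, (3.1) gives

$$|u_\varepsilon(x)[y]|=\Big|\int_0^1\frac d{dt}\Big((1-t)\,u_\varepsilon(x+ty)[y]\Big)\,dt\Big|\le C\int_{\mathbb R}h(x+ty)\,dt.$$

Insert this into (3.2). If $d=1$, we get $|u_\varepsilon|\le CM$ on $A$. If $d\ge2$, we raise to the power $1/(d-1)$, integrate over $A$ and apply Lemma 2.2. In both cases $\|u_\varepsilon\|_{L^r(A)}\le CM$, with $C$ independent of $A$ and $\varepsilon$.

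Letting $\varepsilon\to0$ yields $|\langle u,\varphi\rangle|\le CM\|\varphi\|_d$ for all test fields $\varphi$ supported in $U$. Hence $u\in L^r(U)$ with norm at most $CM$, and we sum over the patches. $\square$

**Proposition 3.3.** *Every bounded sequence $\{u^n\}$ in $\mathrm{BD}$ has a subsequence that converges weakly\* in $\mathrm{BD}$ and weakly in $L^p$.*

*Proof.* By Proposition 3.2, a subsequence converges weakly\* in $L^r=(L^d)^*$, hence weakly in $L^p$ and $L^1$, to some $u$. The measures $\mathcal Eu^n$ are bounded and converge to $\mathcal Eu$ as distributions, so $u\in\mathrm{BD}$ and $\mathcal Eu^n\overset*\rightharpoonup\mathcal Eu$. After subtracting $u$ we may assume $u=0$, and it remains to show that $\|u^n\|_{L^1(U)}\to0$ for each patch.

For $a\in\mathrm{Sym}^l$, $w\in\mathrm{BD}$, $x\in U$ and $0<t\le1$, define

$$Qa=\int_Ba[y]\,y^{\otimes l}\,dy,\qquad Q_tw(x)=\int_Bw(x+ty)[y]\,y^{\otimes l}\,dy.$$

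The linear map $Q$ is invertible, because $Qa\cdot a=\int_Ba[y]^2\,dy>0$ for $a\ne0$. Integrating (3.1) from $0$ to $t$ gives

$$\int_A\big|w_\varepsilon(x+ty)[y]-w_\varepsilon(x)[y]\big|\,dx\le Ct\,\|\mathcal Ew\|_{\mathcal M}.$$

Let $\varepsilon\to0$, exhaust $U$ by compact sets $A$, and integrate over $y\in B$. This yields

$$\|Q_tw-Qw\|_{L^1(U)}\le Ct\,\|\mathcal Ew\|_{\mathcal M}.$$

For fixed $t$, the value $Q_tu^n(x)$ is the integral of $u^n$ against a kernel bounded by $Ct^{-d}$. Since $u^n\rightharpoonup0$ in $L^1$, we have $Q_tu^n\to0$ pointwise and boundedly, hence in $L^1(U)$. Therefore

$$\limsup_{n\to\infty}\|Qu^n\|_{L^1(U)}\le Ct\,\sup_n\|\mathcal Eu^n\|_{\mathcal M}.$$

As $t$ is arbitrary and $Q$ is invertible, the claim follows. $\square$

### 3.3 Norm equivalence and coercivity

Propositions 3.1 and 3.2, together with (2.2) and (2.4), give the following.

**Corollary 3.4.** *Let $\alpha\in\,]0,\infty[^k$. A field $u\in\mathcal M$ has finite $\mathrm{TGV}_\alpha(u)$ if and only if $u\in\mathrm{BD}$. On $\mathrm{BD}$, the norms*

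$$\|u\|_1+\mathrm{TGV}_\alpha(u),\qquad\|u\|_{\mathrm{BD}},\qquad\|u\|_r+\|\mathcal Eu\|_{\mathcal M}$$

*are equivalent, with constants that also depend on $\alpha$.*

In particular, $\mathrm{BD}^m\subset\mathrm{BD}\subset L^p$ for $1\le m\le k$. We prove coercivity directly modulo the space

$$N=\{z\in L^p\mid\mathcal E^kz=0,\ Kz=0\}.$$

Adding an element of $N$ to $u$ changes neither $Ku$ nor any $\mathrm{TGV}_\alpha(u)$.

**Proposition 3.5.** *There is a constant $C$, depending also on $K$, such that for all $u\in L^p$,*

$$\inf_{z\in N}\|u-z\|_1\le C\big(\|Ku\|_Y+\mathrm{TGV}_{\mathbf 1}(u)\big).$$

*Proof.* Otherwise there are $u^n$ for which the infimum equals $1$ while $\|Ku^n\|_Y+\mathrm{TGV}_{\mathbf 1}(u^n)\to0$. Subtracting elements of $N$, we may assume $\|u^n\|_1\le2$. By Propositions 3.1 and 3.3, a subsequence converges to some $u$ in $L^1$ and weakly in $L^p$. Then $Ku=0$, and $\mathrm{TGV}_{\mathbf 1}(u)=0$ by lower semicontinuity. So $u\in N$ and $\|u^n-u\|_1\ge1$, a contradiction. $\square$

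The main theorem needs nothing further. For completeness, we deduce the two remaining structural results of [2].

**Corollary 3.6.** *The kernel of $\mathcal E^k$ in $L^1$ is a finite-dimensional subspace of $L^r$. If $R$ is a bounded projection of $L^r$ onto it and $\alpha\in\,]0,\infty]^k$, then*

$$\|u-Ru\|_r\le C\,\mathrm{TGV}_\alpha(u)\qquad\text{for all }u\in L^r,$$

*with $C$ depending also on $R$ and $\alpha$.*

*Proof.* By Corollary 3.4, the kernel lies in $L^r$ and its $L^1$ unit ball is bounded in BD. This ball is relatively compact in $L^1$ by Proposition 3.3, so the dimension is finite. For $z$ in the kernel,

$$\|u-Ru\|_r=\|(\mathrm{id}-R)(u-z)\|_r\le C\big(\|u-z\|_1+\mathrm{TGV}_{\mathbf 1}(u)\big).$$

Take the infimum over $z$, and apply Proposition 3.5 with $K=0$, $p=1$, followed by (2.2). $\square$

### 3.4 The minimum representation

The next theorem also identifies Definition 2.1 with the functional used in [2] for infinite weights.

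**Theorem 3.7.** *For $\alpha\in\,]0,\infty]^k$ and $u\in L^1(\Omega,\mathrm{Sym}^l)$,*

$$\mathrm{TGV}_\alpha(u)=\min\Big\{\sum_{i=1}^k\alpha_{k-i}\|\mathcal Ew_{i-1}-w_i\|_{\mathcal M}\ \Big|\ w_i\in\mathrm{BD}(\Omega,\mathrm{Sym}^{l+i}),\ w_0=u,\ w_k=0\Big\},$$

*where $\min\emptyset=\infty$.*

*Proof.* For feasible $w_i$, the measures $\mu_i=\mathcal Ew_{i-1}-w_i$ satisfy $\mathcal E^ku=\sum_i\mathcal E^{k-i}\mu_i$ by telescoping. So (2.4) gives "$\le$".

Conversely, let $\mathrm{TGV}_\alpha(u)<\infty$ and $I=\{1\le i\le k\mid\alpha_{k-i}<\infty\}$. Equip $\prod_{i\in I}\mathcal C_0(\Omega,\mathrm{Sym}^{l+i})$ with the norm $\max_{i\in I}\|\varphi_i\|_\infty/\alpha_{k-i}$. By (2.3), the assignment

$$\big((-\operatorname{div})^{k-i}v\big)_{i\in I}\longmapsto\langle\mathcal E^ku,v\rangle$$

is a well-defined linear functional on a subspace, of norm at most $\mathrm{TGV}_\alpha(u)$. The Hahn–Banach theorem provides measures $\mu_i$, with $\mu_i=0$ for $i\notin I$, such that

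$$\mathcal E^ku=\sum_{i=1}^k\mathcal E^{k-i}\mu_i,\qquad\sum_{i=1}^k\alpha_{k-i}\|\mu_i\|_{\mathcal M}\le\mathrm{TGV}_\alpha(u).$$

Put $w_0=u$ and $w_i=\mathcal Ew_{i-1}-\mu_i$. Then $\mathcal E^{k-j}w_j=\sum_{i>j}\mathcal E^{k-i}\mu_i$ for $0\le j\le k$. This shows that $w_k=0$ and, by (2.4), that $\mathrm{TGV}^{k-j,l+j}_{\mathbf 1}(w_j)<\infty$ for $j<k$. By Corollary 3.4, $w_j\in\mathcal M$ therefore implies $w_j\in\mathrm{BD}$, and hence $w_{j+1}\in\mathcal M$. Starting from $w_0$, all $w_j$ lie in BD, and they attain the minimum. $\square$

**Remark 3.8.** The formula extends to $u\in L^1_{\mathrm{loc}}$, because finiteness of TGV forces $u\in L^1$. Indeed, in the proof of Proposition 3.1 the function $g^{(k)}$ vanishes near $0$. By (2.5), the term $\|u\|_{\mathcal M}$ can thus be replaced by the mass of $u$ on a fixed compact subset of $\Omega$. The same holds in Proposition 3.2 if $1-t$ is replaced by a smooth function equal to $1$ near $0$ and to $0$ at $1$.

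## 4 Regularization of linear inverse problems

### 4.1 Existence and stability

All limits in this section are taken by means of one selection principle.

**Lemma 4.1.** *Let $\{u^n\}\subset L^p$ be such that $\|Ku^n\|_Y+\mathrm{TGV}_{\mathbf 1}(u^n)$ is bounded.*

1. *There are $z^n\in N$ such that $\{u^n-z^n\}$ is bounded in $L^1$.*
2. *If $\{u^n\}$ is bounded in $L^1$, it has a weakly\* convergent subsequence in $\mathrm{BD}$.*
3. *Along any subsequence with weak\* limit $u^*$ in $\mathrm{BD}$, we have $Ku^n\rightharpoonup Ku^*$ in $Y$.*

*Proof.* The first item is Proposition 3.5, and the second follows from Propositions 3.1 and 3.3. In the third, the subsequence converges in $L^1$ and is bounded in $L^r$ by Corollary 3.4. Hence it converges weakly in $L^p$. $\square$

**Theorem 4.2.** *Let $\alpha\in\,]0,\infty[^k$.*

1. *Problem (1.1) has a solution for every $f\in Y$.*
2. *Let $f^n\to f$ in $Y$. Solutions $u^n$ for the data $f^n$ can be chosen bounded in $L^1$. Every $L^1$-bounded sequence of such solutions has a weakly\* convergent subsequence in $\mathrm{BD}$.*
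3. *If a subsequence of solutions for the data $f^n$ converges weakly\* in $\mathrm{BD}$ to $u^*$, then $u^*$ is a solution for the data $f$, and $\mathrm{TGV}_\alpha(u^n)\to\mathrm{TGV}_\alpha(u^*)$ along this subsequence.*

*Proof.* Let $f^n\to f$, and let $J_n$ and $J$ be the functionals in (1.1) with data $f^n$ and $f$. Consider any $u^n$ with $J_n(u^n)\le\inf J_n+1/n$. This includes sequences of solutions and, for $f^n=f$, a minimizing sequence of $J$.

Since $J_n(u^n)\le J_n(0)+1$, Lemma 4.1 applies. After subtracting elements of $N$, which leaves $J_n(u^n)$ unchanged, the sequence is bounded in $L^1$. Whenever it is bounded in $L^1$, it has a weakly\* convergent subsequence.

Along any subsequence with weak\* limit $u^*$,

$$\|Ku^*-f\|_Y\le\liminf\|Ku^n-f^n\|_Y,\qquad\mathrm{TGV}_\alpha(u^*)\le\liminf\mathrm{TGV}_\alpha(u^n).\tag{4.1}$$

Hence, for every $u\in L^p$,

$$J(u^*)\le\liminf J_n(u^n)\le\limsup J_n(u^n)\le\lim J_n(u)=J(u).$$

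So $u^*$ minimizes $J$. The choice $u=u^*$ gives $J_n(u^n)\to J(u^*)<\infty$, and then (4.1) forces both summands to converge. This proves all three statements. $\square$

**Remark 4.3.** The existence result for general data terms [2, Theorem 4.2] follows as well. Let $F:L^p\to\,]-\infty,\infty]$ be convex, lower semicontinuous and bounded below. With $R$ as in Corollary 3.6, suppose that $F(u^n)\to\infty$ whenever $\|Ru^n\|_r\to\infty$ and $\|u^n-Ru^n\|_r$ is bounded. Unless $F+\mathrm{TGV}_\alpha\equiv\infty$, that corollary then bounds a minimizing sequence in $L^r$. Its weak accumulation points in $L^p$ are minimizers.

### 4.2 Convergence for vanishing noise level

The dependence on the weights is obtained by scaling test fields.

**Lemma 4.4.** *Let $\alpha^n\in\,]0,\infty[^k$ converge to $\alpha^*\in\,]0,\infty]^k$, and let $u^n\to u$ in $L^1$. Then*

$$\mathrm{TGV}_{\alpha^*}(u)\le\liminf\mathrm{TGV}_{\alpha^n}(u^n),\qquad\lim\mathrm{TGV}_{\alpha^n}(u)=\mathrm{TGV}_{\alpha^*}(u).$$

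*Proof.* Let $v$ be admissible for $\alpha^*$ in Definition 2.1, and let $0<\theta<1$. Then $\theta v$ is admissible for $\alpha^n$ when $n$ is large, so

$$\theta\,\langle u,\operatorname{div}^kv\rangle\le\liminf\mathrm{TGV}_{\alpha^n}(u^n).$$

This gives the first statement. For each $c>1$ we eventually have $\alpha^n\le c\,\alpha^*$. By (2.2), $\limsup\mathrm{TGV}_{\alpha^n}(u)\le\mathrm{TGV}_{\alpha^*}(u)$, which together with the first statement gives the second. $\square$

**Theorem 4.5.** *Let $f^n,f^\dagger\in Y$ with $\|f^n-f^\dagger\|_Y\le\delta_n$, let $\alpha^n\in\,]0,\infty[^k$, and put $\beta_n=\min_i\alpha_i^n$. Let $m\in\{1,\dots,k\}$ be the smallest index for which $\alpha^n_{k-m}/\beta_n$ does not tend to $\infty$. Assume that*

1. *$\beta_n\to0$ and $\delta_n^q/\beta_n\to0$,*
2. *$Ku^\dagger=f^\dagger$ for some $u^\dagger\in\mathrm{BD}^m$.*

*Then there are solutions $u^n$ of (1.1) with data $f^n$ and weights $\alpha^n$, and a subsequence along which $\alpha^n/\beta_n\to\alpha^*\in[1,\infty]^k$ and $u^n\overset*\rightharpoonup u^*$ in $\mathrm{BD}$, such that*

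1. *$Ku^*=f^\dagger$, and $u^*$ minimizes $\mathrm{TGV}_{\alpha^*}$ among all solutions of $Ku=f^\dagger$ in $L^p$,*
2. *$\beta_n^{-1}\,\mathrm{TGV}_{\alpha^n}(u^n)\to\mathrm{TGV}_{\alpha^*}(u^*)<\infty$ along the subsequence.*

*Every $L^1$-bounded sequence of solutions has such a subsequence.*

*Proof.* Put $\tilde\alpha^n=\alpha^n/\beta_n\ge\mathbf 1$. The index $m$ exists because some component of $\tilde\alpha^n$ equals $1$ infinitely often. Pass to a subsequence along which $\tilde\alpha^n_{k-m}$ is bounded and $\tilde\alpha^n\to\alpha^*$ in $[1,\infty]^k$.

Let $u^n$ be solutions. For every $u\in L^p$ with $Ku=f^\dagger$, minimality and division by $\beta_n$ give

$$\frac{\|Ku^n-f^n\|_Y^q}{q\beta_n}+\mathrm{TGV}_{\tilde\alpha^n}(u^n)\le\frac{\delta_n^q}{q\beta_n}+\mathrm{TGV}_{\tilde\alpha^n}(u).\tag{4.2}$$

For $u=u^\dagger$ the right-hand side is bounded, since $\mathrm{TGV}_{\tilde\alpha^n}(u^\dagger)\le\tilde\alpha^n_{k-m}\|\mathcal E^mu^\dagger\|_{\mathcal M}$. Therefore $Ku^n\to f^\dagger$, and $\mathrm{TGV}_{\mathbf 1}(u^n)\le\mathrm{TGV}_{\tilde\alpha^n}(u^n)$ is bounded.

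We apply Lemma 4.1. If the $u^n$ are not already bounded in $L^1$, we subtract elements of $N$ to make them so; they remain solutions. A further subsequence then converges weakly\* in BD to some $u^*$ with $Ku^*=f^\dagger$. By Lemma 4.4 and (4.2),

$$\mathrm{TGV}_{\alpha^*}(u^*)\le\liminf\mathrm{TGV}_{\tilde\alpha^n}(u^n)\le\limsup\mathrm{TGV}_{\tilde\alpha^n}(u^n)\le\mathrm{TGV}_{\alpha^*}(u)$$

for every solution $u\in L^p$ of $Ku=f^\dagger$. This is the first assertion. The choice $u=u^*$ gives the second, as $\mathrm{TGV}_{\tilde\alpha^n}=\beta_n^{-1}\mathrm{TGV}_{\alpha^n}$ and the values $\mathrm{TGV}_{\tilde\alpha^n}(u^n)$ are bounded. $\square$

## 5 Conclusions

The regularization theorem of [2] rests on three estimates along segments, Propositions 3.1–3.3. Only the first involves the order $k$, and only through the cut-off monomial $t^{k-2}$. The boundary enters solely through the inclusion (2.5). No trace or extension theorem, description of the kernel of $\mathcal E^k$, or induction on $k$ is required. Duality is used only to identify the supremum with the minimum formula.
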